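# A Short Proof of Corrected Rates for the Sparse Approximate Factor Covariance Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daniele, Pohlmeier and Zagidullina (2019) state convergence rates for a covariance estimator based on an $l_1$-penalized weak factor model. These rates cannot be proved at full strength, because in part of the stated range no estimator attains them. This paper gives a short proof of corrected rates. One comparison of the penalized likelihood at two points controls the loadings and the idiosyncratic variances, and the Frobenius rate for the covariance matrix follows in a few lines. Under a growth condition and with a large enough threshold constant, the argument recovers the original Frobenius rate whenever that rate is attainable. The rate for the precision matrix is recovered under further conditions.

## 1 Introduction

When the number $N$ of time series is comparable to the sample size $T$, a covariance matrix can be estimated well only if it has some structure. Economic and financial data are often modeled by a few common factors plus a sparse remainder. The factors may be weak, in the sense that their eigenvalues grow like $N^\beta$ with $\beta<1$.

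For strong factors, Fan, Liao and Mincheva (2011, 2013) threshold the covariance matrix of the residuals, and Bai and Liao (2016) analyze regularized quasi-likelihood estimators. Bai and Ng (2020, 2023) simplify the theory of principal components and extend it to weaker loadings. Sparse loadings are estimated by penalized least squares in Uematsu and Yamagata (2023), and with nonconvex penalties and uncorrelated errors in Poignard and Terada (2023).

The closest work is that of Daniele, Pohlmeier and Zagidullina (2019), henceforth DPZ, who introduce the sparse approximate factor (SAF) estimator. Their Theorem 3.2 gives rates for the covariance matrix and its inverse. It rests on their Theorem 3.1 and on fourteen lemmas, and I know of no other proof. All statements below concern the 2019 text. I have not examined the theorems in the journal version of 2025.

Both theorems are false as printed. The proof of their Lemma S.1.2 uses $\pi_{\max}[(\Lambda\Lambda'+\Sigma_u)^{-1}]=O(N^{-\beta})$, but this eigenvalue is at least $1/\pi_{\max}(\Sigma_u)$ once $N$ exceeds the number of factors. The stated rates lack a term of order $1/T$, which Proposition 4 shows to be unavoidable. Moreover, the penalty distorts the scale of the loadings. This paper therefore proves corrected statements, and Section 3.3 lists how they differ from the originals.

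Three observations shorten the proof.

1. The estimator is compared with a copy of itself, rotated into the space of the loadings one would fit if the factors were observed. The rotation preserves the Gram matrix, so no identification argument is needed.
2. Soft thresholding is a contraction in the Frobenius norm. The covariance rate thus needs no bounds on estimated factors, individual loadings or individual residuals.
3. Adding a positive semidefinite matrix of rank $r$ changes an inverse by a bounded matrix of rank at most $r$. This replaces the six-term expansion of the precision matrix in DPZ.

The expansion of the likelihood adapts that of Bai and Liao (2016), which DPZ also use. The comparison combines the basic inequality for the lasso (Bühlmann and van de Geer, 2011) with principal angles (Davis and Kahan, 1970). The thresholding bound is the standard one of Bickel and Levina (2008) and Rothman, Levina and Zhu (2009), and the lower bound uses Assouad's method (Tsybakov, 2009). These steps are all proved here. Beyond textbook facts, only three general probability inequalities are quoted.

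Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplement.

The extreme eigenvalues of a matrix are written $\pi_{\min}$ and $\pi_{\max}$. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $|A|_1=\sum_{ij}|a_{ij}|$. The weighted quadratic norm is $\|A\|_\Sigma=N^{-1/2}\|\Sigma^{-1/2}A\Sigma^{-1/2}\|_F$. The $e_i$ are the coordinate vectors. The relation $a\lesssim b$ means $a\le Cb$ for large $N,T$ and a nonrandom constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2 Covariance Estimation with Weak Factors

### 2.1 The Factor Model

The observations are
$$x_t=\Lambda_0f_t+u_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
with a fixed number $r$ of factors and $\mathbb Ef_tf_t'=I_r$. Let $\Sigma_u=\mathbb Eu_tu_t'$, and let $\Phi_0=\operatorname{diag}(\phi_{i0})$ be its diagonal part. The target is $\Sigma=\Lambda_0\Lambda_0'+\Sigma_u$.

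As in DPZ, the series have mean zero and unit variance. The unit variance is used only through the bound $\|\lambda_{i0}\|\le1$ on the rows of $\Lambda_0$. The parameters may vary with $N$ and $T$, but the constants in the assumptions do not.

**Assumption 1 (Strength of the factors).** For some $\beta\in[1/2,1]$, all eigenvalues of $\Lambda_0'\Lambda_0$ are $\asymp N^\beta$.

### 2.2 The Penalized Estimator

Let $S_x=T^{-1}\sum_tx_tx_t'$ and
$$\mathcal L(\Lambda,\Phi)=\log\det(\Lambda\Lambda'+\Phi)+\operatorname{tr}\big[S_x(\Lambda\Lambda'+\Phi)^{-1}\big].$$
Let $\Psi_\delta$ be the set of pairs $(\Lambda,\Phi)$ such that $\Phi$ is diagonal and all eigenvalues of $\Phi$ and of $\Lambda'\Lambda/N^\beta$ lie in $[\delta^{-1},\delta]$. DPZ conduct their proof under these eigenvalue bounds. I take the set closed so that a minimizer exists, and fix $\delta$ so large that $(\Lambda_0,\Phi_0)\in\Psi_\delta$. For a nonrandom $\mu\ge0$, take any
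$$(\hat\Lambda,\hat\Phi)\in\arg\min_{\Psi_\delta}\ \big\{\mathcal L(\Lambda,\Phi)+\mu|\Lambda|_1\big\},\qquad \hat f_t=(\hat\Lambda'\hat\Phi^{-1}\hat\Lambda)^{-1}\hat\Lambda'\hat\Phi^{-1}x_t .$$

### 2.3 The Covariance Matrix Estimator

Let $\hat S_u=T^{-1}\sum_t(x_t-\hat\Lambda\hat f_t)(x_t-\hat\Lambda\hat f_t)'$. The map $\mathcal T_\tau$ keeps the diagonal of a matrix and replaces every other entry $a$ by $\operatorname{sign}(a)(|a|-\tau)_+$. The estimator in equation (9) of DPZ is
$$\hat\Sigma=\hat\Lambda\Big(\frac1T\sum_t\hat f_t\hat f_t'\Big)\hat\Lambda'+\hat\Sigma_u,\qquad \hat\Sigma_u=\mathcal T_\tau(\hat S_u).$$

## 3 Large Sample Properties

**Assumption 2 (Data generating process).**

(i) $(f_t,u_t)$ is strictly stationary with mean zero, and $\mathbb Eu_tf_t'=0$.

(ii) There are $b_1,b_2,r_1,r_2>0$ such that $\mathbb P(|u_{it}|>s)\le e^{-(s/b_1)^{r_1}}$ and $\mathbb P(|f_{kt}|>s)\le e^{-(s/b_2)^{r_2}}$ for all $s>0$.

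(iii) The strong mixing coefficients satisfy $\alpha(m)\le e^{-cm^{r_3}}$ for some $c,r_3>0$.

(iv) All eigenvalues of $\Sigma_u$ are $\asymp1$.

**Assumption 3 (Growth).** Let $1/\gamma=1+2/r_1+2/r_2+1/r_3$. As $N,T\to\infty$, $(\log N)^{2/\gamma-1}=o(T)$, and $N^{1-\beta}=O(T^{1-\eta})$ for some $\eta\in(0,1)$.

Assumptions 1 and 2 are those of DPZ. Assumption 3 replaces their $\log N=o(T)$. Its first part is the usual condition for a Bernstein inequality under mixing, and its second part is void for $\beta=1$. Both parts hold automatically if $N=O(T\log N)$.

Let $S_N$ be the largest number of nonzero entries in a row of $\Sigma_u$, and let $L_N\le rN$ be the number of nonzero entries of $\Lambda_0$. Put
$$d_T=\frac{\log N^\beta}{N}+\frac{\log N}{N^\beta T},\qquad \kappa=\mu^2+d_T,\qquad \rho=\mu^2+\frac1N+\frac1T,\qquad \omega=\sqrt{\frac{\log N}{T}} .$$
DPZ express their rates through $\kappa$ and assume $S_N^2\kappa\to0$. The corrected rates use $\rho$.

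### 3.1 Consistency of the Factor Model Estimator

**Theorem 1 (Loadings, variances and factors).** *Under Assumptions 1–3 there is a random $r\times r$ matrix $H$ with $\|H\|+\|H^{-1}\|=O_p(1)$ such that*
$$\frac1N\|\hat\Lambda-\Lambda_0H\|_F^2+\frac1N\|\hat\Phi-\Phi_0\|_F^2=O_p(\rho),$$
*and $\|H\hat f_t-f_t\|=O_p(N^{1-\beta}\sqrt\rho)$ for each $t$.*

The proof is in Section S.2. Theorem 3.1 of DPZ asserts the rate $\kappa$ for the loadings, with $H=I_r$ once the order and signs of the columns are fixed.

### 3.2 Consistency of the Covariance Matrix Estimator

Theorem 3.2 of DPZ asserts the first three of the following bounds. The fourth belongs to their Theorem 3.1.
$$\tfrac1N\|\hat\Sigma-\Sigma\|_\Sigma^2=O_p\big(\kappa^2+N^{-1}(N^\beta+S_N^2)\kappa\big),\tag{W}$$
$$\tfrac1N\|\hat\Sigma-\Sigma\|_F^2=O_p\big(N\kappa^2+(N^\beta+S_N^2)\kappa\big),\tag{F}$$
$$\tfrac1N\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F^2=O_p\big((N^{-\beta}+S_N^2)\kappa\big),\tag{I}$$
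$$\|\hat\Sigma_u-\Sigma_u\|=O_p\big(S_N\sqrt{\mu^2+Nd_T/L_N}\big).\tag{U}$$

**Theorem 2 (Rates for the covariance matrix and its inverse).** *Let Assumptions 1–3 hold.*

*(a) There is a constant $C_0$ such that, for $\tau\ge C_0\omega$,*
$$\frac1N\|\hat\Sigma-\Sigma\|_F^2=O_p\big(N^\beta\rho+S_N\tau^2\big),\qquad \frac1N\|\hat\Sigma-\Sigma\|_\Sigma^2=O_p\Big(\frac{N^\beta\rho+S_N\tau^2}{N}\Big).$$

*(b) Fix $\varepsilon>0$ and put $w=\omega+N^{1-\beta}(\mu^2+\omega^2)+N^{-\beta}(\sqrt{S_N}+N^\varepsilon)$. There is a constant $C_1$ such that, if $\tau\ge C_1w$ and $S_N\tau\to0$,*
$$\|\hat\Sigma_u-\Sigma_u\|=O_p(S_N\tau),\qquad \frac1N\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F^2=O_p\Big(\frac1N+S_N\tau^2\Big).$$

The proof is in Sections S.3 and S.4. By part (a), the estimator is consistent in the average Frobenius norm for every $\beta\in[1/2,1)$, provided that $\mu=o(N^{-\beta/2})$, $N^\beta=o(T)$ and $S_N\tau^2\to0$. The cutoff near $\beta=9/10$ in DPZ is not needed.

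**Corollary 3 (The original rates).** *Let Assumptions 1–3 hold, let $S_N^2\kappa\to0$, and let $C$ be a sufficiently large constant.*

*(a) If $1/T=O(\kappa)$ and $\tau=C(N^{-1/2}+\omega)$, then (W) and (F) hold. This covers all $\beta\in[1/2,1]$ whenever $N=O(T\log N)$.*

*(b) If $\omega^2=O(\kappa)$, $\beta>1/2$, $\mu=O(N^{\beta-1})$, $S_N=O(N^{2\beta-1})$ and $\tau=C\sqrt\kappa$, then (W), (F), (I) and (U) all hold.*

In part (b), the condition on $\omega$ is automatic if $N=O(T)$. The condition on $S_N$ is automatic if $\beta\ge3/4$, and the condition on $\mu$ is automatic if $\beta=1$.

### 3.3 Necessity of the Corrections

**Proposition 4 (Lower bounds).** *There is a constant $c>0$ with the following properties.*

*(a) Let $N^{1-\beta}\le T$, with $N$ large. For every estimator $\tilde\Sigma$ there is an i.i.d. Gaussian model with unit variances, $r=S_N=1$ and $L_N=N$, satisfying Assumptions 1 and 2 with absolute constants, in which*
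$$\mathbb P\big(N^{-1}\|\tilde\Sigma-\Sigma\|_F^2\ge cN^\beta/T\big)\ge1/8 .$$

*(b) If $\beta=1$ and $T\le N$, the same holds for estimators of $\Sigma^{-1}$ and of $\Sigma_u$, with $c/T$ in place of $cN^\beta/T$.*

**Proposition 5 (Distortion of the scale).** *Let Assumptions 2 and 3 hold with $r=\beta=1$, $\lambda_{i0}=1/2$ for all $i$, $\delta>4$ and $\mu N\to\infty$. Then $\min_\pm N^{-1}\|\hat\Lambda\pm\Lambda_0\|_F^2$ exceeds a positive constant with probability tending to one.*

Both proofs are in Section S.5. Suppose that $T\kappa\to0$ and $N^{1-\beta}\le T$. The models of Proposition 4 then satisfy all assumptions of DPZ, while the rate in (F) is $o(N/T^2+N^\beta/T)=o(N^\beta/T)$. So (F) fails for every estimator, whatever parameter space or threshold is used. For $\beta=1$, (I) and (U) fail as well, the latter because $\|A\|^2\ge N^{-1}\|A\|_F^2$. A concrete case is $N=T^2$ and $\mu=1/N$, where even consistency in the average Frobenius norm fails for every $\beta\in[1/2,1]$.

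Together with Corollary 3(a), this determines the range of (F). Under Assumption 3, with $\mu\to0$ and the threshold of that corollary, **(F) holds for all admissible models if and only if $1/T=O(\kappa)$.**

The term $1/T$ and the matrix $H$ are therefore necessary. The results also fall short of the printed statements in the following ways, which I do not show to be necessary.

- The minimization is explicitly over $\Psi_\delta$, and Assumption 3 is imposed.
- DPZ use $\tau=N^{-1/2}+\omega$. Here the threshold carries a large constant, as in the theorem of Fan, Liao and Mincheva (2013) that they invoke. For (I) and (U) it must also dominate $w$.
- The bound for $\hat\Phi$ contains $\mu^2$, and consistency of the factors requires $N^{1-\beta}\sqrt\rho\to0$.

I neither prove nor refute (W) when $T\kappa\to0$.

## 4 Conclusions

The penalized likelihood recovers the space spanned by the loadings, although it can distort their scale. Given $\hat\Phi$, the SAF covariance estimator depends on the loadings only through this space, which is why a single comparison suffices. Its average squared Frobenius error is $O_p(N^\beta(\mu^2+1/N+1/T)+S_N\tau^2)$, and no estimator can avoid the term $N^\beta/T$.

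## Supplement: Proofs

Write $n=N^\beta$. Assumption 3 gives $\omega\to0$ and $N\omega^2=o(n)$. For $\beta<1$, the second statement holds because $N$ is then at most a power of $T$.

### S.1 The Sampling Error

The following three inequalities are used without proof.

**Covariance inequality** (Davydov, 1968). If $\xi$ depends on the process up to time $t$ and $\zeta$ depends on it from time $t+m$ on, then $|\operatorname{Cov}(\xi,\zeta)|\lesssim\alpha(m)^{1/2}(\mathbb E\xi^4\,\mathbb E\zeta^4)^{1/4}$.

**Bernstein inequality** (Merlevède, Peligrad and Rio, 2011, Theorem 1 and the remarks after it). Let $\xi_t$ be centered, with mixing coefficients as in Assumption 2(iii) and $\mathbb P(|\xi_t|>s)\le e^{1-(s/b)^{r_0}}$, where $1/\gamma=1/r_0+1/r_3>1$. For $T\ge4$ and $x\ge e$,
$$\mathbb P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le Te^{-x^\gamma/C}+2e^{-x^2/(CT)},$$
where $C$ depends only on the tail and mixing constants.

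**Matrix Rosenthal inequality** (Mackey et al., 2014, Corollary 7.4). For independent positive semidefinite matrices $A_t$ and even $k$,
$$\mathbb E\operatorname{tr}\Big[\Big(\sum_tA_t\Big)^k\Big]\le C_k\Big\{\operatorname{tr}\Big[\Big(\sum_t\mathbb EA_t\Big)^k\Big]+\sum_t\mathbb E\operatorname{tr}A_t^k\Big\}.$$

Let $M$, $G$ and $S_u$ be the sample means of $f_tf_t'$, $u_tf_t'$ and $u_tu_t'$. Regressing the data on the true factors gives the identity
$$S_x=BB'+W,\qquad B=\Lambda_0M^{1/2}+GM^{-1/2},\qquad W=S_u-GM^{-1}G',$$
where $0\preceq W\preceq S_u$. Define
$$R^2=1+N/T+N\mu^2+\|B-\Lambda_0\|_F^2+\sum_i(W_{ii}-\phi_{i0})^2 .$$

**Lemma S.1.** *We have $R^2=O_p(N\rho)$. There is a constant $C_0$ such that, with probability tending to one,*
$$\|B-\Lambda_0\|_{\max}+\|W-\Sigma_u\|_{\max}\le C_0\omega,\qquad \|W\|^2\le n(1+N/T).\tag{S.1}$$

**Proof.** A centered product of two coordinates of $(f_t,u_t)$ satisfies the tail condition above with $1/r_0=1+2/r_1+2/r_2$. Apply the Bernstein inequality with $x$ a large multiple of $T\omega$, and take a union bound over the $O(N^2)$ products, as in Fan, Liao and Mincheva (2011). By Assumption 3, with probability tending to one all entries of $M-I_r$, $G$ and $S_u-\Sigma_u$ are $O(\omega)$. This gives the first bound in (S.1).

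By the covariance inequality, each of these entries has second moment $O(1/T)$. On the event just described,
$$\|B-\Lambda_0\|_F^2+\sum_i(W_{ii}-\phi_{i0})^2\lesssim n\|M-I_r\|_F^2+\|G\|_F^2+\sum_i(S_{u,ii}-\phi_{i0})^2 .$$
The right side is $O_p(N/T)$, so $R^2=O_p(N\rho)$.

It remains to bound $\|W\|$. If $T>N^2$, then $\|W\|\le\|\Sigma_u\|+NC_0\omega\lesssim\sqrt{\log N}$, which suffices.

Let $T\le N^2$. Fix an even $k$ with $4/k<\min(\eta,1/4)$, and split the time points into the residue classes modulo $m=\lceil T^{1/k}\rceil$. For one class, let $A=N^{-1}\sum_tu_tu_t'$. Then $\mathbb E\operatorname{tr}A^k$ is a sum of at most $T^k$ terms, each an average of expectations of products of $2k$ variables $u_{it}$. Distinct times in a product are at least $m$ apart. Splitting them off one by one with the covariance inequality shows that each expectation is within $O(\alpha(m)^{1/2})$ of its value for independent vectors $u_t$ with the same marginal law.

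Now $T^k\alpha(m)^{1/2}\to0$, $\|\Sigma_u\|\lesssim1$ and $\mathbb E(\|u_t\|^2/N)^k\lesssim1$. The Rosenthal inequality therefore gives
$$\mathbb E\operatorname{tr}A^k\lesssim N(T/N)^k+T\lesssim T(1+T/N)^k .$$
Taking $k$-th roots and summing over the classes yields $\mathbb E\|S_u\|\lesssim T^{2/k}(1+N/T)$. By the choice of $k$, $T^{4/k}(1+N/T)=o(n)$. Markov's inequality gives the second bound in (S.1). ∎

Sections S.2–S.4 work on the event (S.1). There the rows of $B$ are bounded, and the eigenvalues of $B'B$ are $\asymp n$ because $N\omega^2=o(n)$. Also $\|S_x\|\lesssim n$ and $\|W\|\le\sqrt n\,R$.

### S.2 Proof of Theorem 1

**The likelihood.** For $(\Lambda,\Phi)\in\Psi_\delta$ put
$$Y=\Phi^{-1}\Lambda,\quad K=\Lambda'Y,\quad J=YK^{-1},\quad P=\Lambda J',\quad Q=YK^{-1}Y',\quad D=K(I_r+K)^{-1}.$$
The eigenvalues of $K$ are $\asymp n$. Hence $\|J\|\lesssim n^{-1/2}$, and $P$, $D$ and $D^{-1}$ have bounded norms. We have $J'\Lambda=I_r$ and $Q=\Phi^{-1}P$, and $P$ is the generalized least squares projection onto the column space of $\Lambda$.

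The Woodbury formula reads
$$(\Lambda\Lambda'+\Phi)^{-1}=\Phi^{-1}(I-P)+JDJ'.\tag{S.2}$$
Moreover $\Phi^{-1}(I-P)=(I-P)'\Phi^{-1}(I-P)$ and $\det(\Lambda\Lambda'+\Phi)=\det\Phi\,\det(I_r+K)$. Since $0\le\operatorname{tr}(S_xJDJ')\lesssim1$, we obtain, uniformly on $\Psi_\delta$,
$$\mathcal L=\sum_i\Big(\log\phi_i+\frac{W_{ii}}{\phi_i}\Big)+\|\Phi^{-1/2}(I-P)B\|_F^2-\operatorname{tr}(WQ)+r\log n+O(1).\tag{S.3}$$

**The competitor.** By the singular value decomposition, the column spaces of $\hat\Lambda$ and $B$ have orthonormal bases $V$ and $V_*$ such that $V'V_*=\operatorname{diag}(c_k)$ with $0\le c_k\le1$. Set
$$\Lambda_*=V_*V'\hat\Lambda,\qquad \Delta=\|\hat\Lambda-\Lambda_*\|_F+\|\hat\Phi-\Phi_0\|_F .$$
Since $\Lambda_*'\Lambda_*=\hat\Lambda'\hat\Lambda$, the pair $(\Lambda_*,\Phi_0)$ lies in $\Psi_\delta$. For the same reason, $\Lambda_*=BH$ with $\|H\|+\|H^{-1}\|\lesssim1$, so the rows of $\Lambda_*$ are bounded. Hats and stars denote quantities evaluated at $(\hat\Lambda,\hat\Phi)$ and $(\Lambda_*,\Phi_0)$.

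**The comparison.** Subtract the penalized criterion at $(\Lambda_*,\Phi_0)$ from its value at $(\hat\Lambda,\hat\Phi)$. By (S.3), the difference consists of four terms and an $O(1)$ remainder.

1. With $y_i=\phi_{i0}/\hat\phi_i\in[\delta^{-2},\delta^2]$, the first sum contributes
$$\sum_i(y_i-1-\log y_i)+\sum_i(W_{ii}-\phi_{i0})(\hat\phi_i^{-1}-\phi_{i0}^{-1})\ge c\|\hat\Phi-\Phi_0\|_F^2-CR\Delta .$$

2. The squared norm vanishes at the competitor. At the estimator it is at least $\delta^{-1}\|(I-\hat P)B\|_F^2$. The columns of $\hat PB$ lie in the span of $V$, so
$$\|(I-\hat P)B\|_F^2\ge\|(I-VV')B\|_F^2\gtrsim n\sum_k(1-c_k^2)\ge\frac n2\|V-V_*\|_F^2\gtrsim\|\hat\Lambda-\Lambda_*\|_F^2 .$$

3. Because $\Lambda_*$ has bounded rows, $\|\hat Y-Y_*\|_F\lesssim\Delta$. It follows in turn that $\|\hat K-K_*\|\lesssim n^{1/2}\Delta$, $\|\hat K^{-1}-K_*^{-1}\|\lesssim n^{-3/2}\Delta$ and $\|\hat Q-Q_*\|\lesssim n^{-1/2}\Delta$. The last matrix has rank at most $2r$, so $|\operatorname{tr}[W(\hat Q-Q_*)]|\lesssim R\Delta$.

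4. The penalties differ by at most $\mu\sqrt{rN}\,\Delta\lesssim R\Delta$.

The total is nonpositive, hence $\Delta^2\lesssim R\Delta+1$. As $R\ge1$,
$$\Delta\lesssim R.\tag{S.4}$$

**Conclusion.** Put $Y_0=\Phi_0^{-1}\Lambda_0$ and $E=\hat Y-Y_0H$. From (S.4), item 3 and $\|B-\Lambda_0\|_F\le R$,
$$\|\hat\Lambda-\Lambda_0H\|_F+\|\hat\Phi-\Phi_0\|_F+\|E\|_F\lesssim R.\tag{S.5}$$
Lemma S.1 now gives the first assertion.

For the factors, $\hat f_t=\hat J'x_t$ and $\hat J'\hat\Lambda=I_r$ imply
$$H\hat f_t-f_t=H\hat J'(\Lambda_0H-\hat\Lambda)H^{-1}f_t+H\hat K^{-1}(H'Y_0'u_t+E'u_t).$$
Since $\mathbb E\|Y_0'u_t\|^2\lesssim n$ and $\mathbb E\|u_t\|^2\lesssim N$, the right side is $O_p(\sqrt{N\rho}\,\sqrt N/n)=O_p(N^{1-\beta}\sqrt\rho)$. ∎

### S.3 Proof of Theorem 2(a) and Corollary 3(a)

From here on, $Y,K,J,P,D$ are evaluated at the estimator.

Suppose that $A$ is symmetric and $\|A-\Sigma_u\|_{\max}\le\tau$. Then $\mathcal T_\tau(A)-\Sigma_u$ vanishes wherever $\Sigma_u$ does, and its other entries are at most $2\tau$ in absolute value. Hence
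$$\|\mathcal T_\tau(A)-\Sigma_u\|_F^2\le4NS_N\tau^2,\qquad\|\mathcal T_\tau(A)-\Sigma_u\|\le2S_N\tau.\tag{S.6}$$

Let $Z=(I-P)B=(I-P)(\Lambda_*-\hat\Lambda)H^{-1}$. Then $\|Z\|\lesssim\sqrt n$, and $\|Z\|_F\lesssim R$ by (S.4). Since $\hat\Lambda\hat f_t=Px_t$, we have $\hat\Sigma=PS_xP'+\mathcal T_\tau(\hat S_u)$, where
$$PS_xP'=(B-Z)(B-Z)'+PWP',\qquad \hat S_u-W=ZZ'-PW-WP'+PWP'.\tag{S.7}$$
On the right sides, each term containing $W$ has rank at most $r$, and so has Frobenius norm $\lesssim\|W\|\le\sqrt n\,R$. Also $\|B-Z-\Lambda_0\|_F\lesssim R$ and $\|B-Z\|+\|\Lambda_0\|\lesssim\sqrt n$. As $\mathcal T_\tau$ is entrywise 1-Lipschitz,
$$\|\hat\Sigma-\Sigma\|_F\le\|PS_xP'-\Lambda_0\Lambda_0'\|_F+\|\hat S_u-W\|_F+\|\mathcal T_\tau(W)-\Sigma_u\|_F\lesssim\sqrt n\,R+\sqrt{NS_N}\,\tau .$$
The last term was bounded by (S.1) and (S.6). Since $R^2=O_p(N\rho)$, the Frobenius bound follows. The weighted bound follows from $\|A\|_\Sigma^2\le\|\Sigma_u^{-1}\|^2\|A\|_F^2/N$. ∎

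In Corollary 3(a), $\rho\lesssim\kappa$ and $\tau^2\lesssim\kappa\log N$. Since $S_N\log N\le S_N^2+\log^2N\lesssim S_N^2+n$, Theorem 2(a) gives (W) and (F). ∎

### S.4 Proof of Theorem 2(b) and Corollary 3(b)

Inverting $\hat\Sigma_u$ requires an entrywise bound on $\hat S_u-\Sigma_u$. This takes one more probability estimate and a bound on the rows of $\hat\Lambda$ and $Z$.

Put $\theta^2=(1+N\mu^2+N\omega^2)/n$, so that $\theta^2\le w\to0$. By (S.1),
$$R+\max_j\|We_j\|\lesssim\sqrt n\,\theta,\qquad\|W\|\lesssim n\theta.\tag{S.8}$$

**Lemma S.2.** *With probability tending to one, $n^{-1}\max_j\|Y_0'We_j\|+n^{-2}\|Y_0'WY_0\|\lesssim w$.*

**Proof.** Let $v_t=Y_0'u_t/n$. Then $\mathbb E\|v_t\|^2\lesssim1/n$. The rows of $Y_0$ are bounded, so $\|\mathbb Ev_tu_{jt}\|\lesssim|\Sigma_ue_j|_1/n\lesssim\sqrt{S_N}/n$.

Put $\bar v_t=v_t1\{\|v_t\|\le1\}$ and $\zeta_t=\|v_t-\bar v_t\|\max_j|u_{jt}|$. Fix $q\ge2$ with $2/q<\varepsilon$. Hölder's inequality gives
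$$\mathbb E\zeta_t\le(\mathbb E\|v_t\|^2)^{1-1/q}\Big(\sum_j\mathbb E|u_{jt}|^q\Big)^{1/q}\lesssim N^{2/q}/n .$$
By Markov's inequality, $T^{-1}\sum_t(\zeta_t+\|v_t\|^2)\le N^\varepsilon/n$ with probability tending to one. By the Bernstein inequality, as in Lemma S.1, the sample means of all the $\bar v_tu_{jt}$ are within $O(\omega)$ of their expectations with probability tending to one. These bounds prove the lemma with $S_u$ in place of $W$. To pass to $W$, use $0\preceq W\preceq S_u$ and
$$n^{-1}\|Y_0'GM^{-1}G'e_j\|\lesssim\omega\sqrt{N\omega^2/n}\lesssim\omega .\qquad∎$$

**Lemma S.3.** *The rows of $\hat\Lambda$ and $Z$ satisfy $\max_i\|\hat\lambda_i\|\lesssim1$ and $\max_i\|z_i\|\lesssim\theta$.*

**Proof.** Let $\Omega=\hat\Lambda\hat\Lambda'+\hat\Phi$. By (S.2), $\Omega^{-1}\hat\Lambda=JD$, and the gradient of $\mathcal L$ in $\Lambda$ is
$$\Gamma=2\Omega^{-1}\hat\Lambda-2\Omega^{-1}S_x\Omega^{-1}\hat\Lambda=-2\hat\Phi^{-1}(I-P)S_xJD+O(n^{-1/2}),$$
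with the remainder measured in the Frobenius norm.

Fix $i$ and a unit vector $\xi\in\mathbb R^r$. Put $a=\hat\Lambda(\hat\Lambda'\hat\Lambda)^{-1}\xi$ and $A=e_ia'-ae_i'$. As $A$ is skew-symmetric, $(e^{sA}\hat\Lambda,\hat\Phi)\in\Psi_\delta$ for all real $s$. Optimality at $s=0$ gives
$$|\operatorname{tr}(\Gamma'A\hat\Lambda)|\le\mu|A\hat\Lambda|_1 .$$
Here $A\hat\Lambda=e_i\xi'-a\hat\lambda_i'$ has bounded Frobenius norm, $|a|_1\lesssim\sqrt{N/n}$, and $a'\hat\Phi^{-1}(I-P)=0$. Taking the supremum over $\xi$ yields
$$\|e_i'(I-P)S_xJ\|\lesssim n^{-1/2}+\mu+\mu\sqrt{N/n}\,\|\hat\lambda_i\|\lesssim\theta(1+\|\hat\lambda_i\|).$$

The row on the left equals $z_i'B'J+e_i'WJ-\hat\lambda_i'J'WJ$. By (S.8), its last two terms are $O(\theta(1+\|\hat\lambda_i\|))$. By (S.4), $J'B=J'\Lambda_*H^{-1}=(I_r+O(\theta))H^{-1}$ has a bounded inverse. Hence $\|z_i\|\lesssim\theta(1+\|\hat\lambda_i\|)$.

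On the other hand, $\hat\lambda_i'J'B=e_i'B-z_i'$ gives $\|\hat\lambda_i\|\lesssim1+\|z_i\|$. Since $\theta\to0$, the two inequalities prove the lemma. ∎

**Entrywise bound.** Substitute $J=(Y_0H+E)K^{-1}$, and use (S.5), (S.8), Lemma S.2 and $W\succeq0$:
$$\|J'We_j\|\lesssim\frac{\|Y_0'We_j\|+\|E\|\,\|We_j\|}{n}\lesssim w,\qquad \|J'WJ\|\lesssim\frac{\|Y_0'WY_0\|+\|E\|^2\|W\|}{n^2}\lesssim w .$$
By (S.7), the $(i,j)$ entry of $\hat S_u-W$ is
$$z_i'z_j-\hat\lambda_i'J'We_j-\hat\lambda_j'J'We_i+\hat\lambda_i'J'WJ\hat\lambda_j .$$
Lemma S.3 and (S.1) therefore give $\|\hat S_u-\Sigma_u\|_{\max}\le C_1w$ for some constant $C_1$. So (S.6) applies with $A=\hat S_u$. It proves the spectral bound, and it gives $\pi_{\min}(\hat\Sigma_u)\gtrsim1$ because $S_N\tau\to0$.

**The inverse.** Let $A\succ0$, and let $F\succeq0$ have rank at most $r$. Then $A^{-1}-(A+F)^{-1}$ has rank at most $r$ and lies between $0$ and $A^{-1}$. Its Frobenius norm is thus at most $\sqrt r\|A^{-1}\|$. Applying this to both $\hat\Sigma$ and $\Sigma$, and then using (S.6), gives
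$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|_F\lesssim1+\|\hat\Sigma_u^{-1}(\Sigma_u-\hat\Sigma_u)\Sigma_u^{-1}\|_F\lesssim1+\sqrt{NS_N}\,\tau .\qquad∎$$

For Corollary 3(b), Assumption 3 gives $d_T\asymp(\log N)/N$. The conditions on $\beta$ and $\mu$ then give $N^{1-\beta}\sqrt\kappa\lesssim1$. With $\varepsilon=\beta-1/2$,
$$w\lesssim\sqrt\kappa+N^{1-\beta}\kappa+N^{-1/2}\lesssim\sqrt\kappa .$$
Both parts of Theorem 2 therefore apply with $\tau=C\sqrt\kappa$. The four bounds follow from $\rho\lesssim\kappa$ and $L_N\le rN$. ∎

### S.5 Proofs of Propositions 4 and 5

**Proof of Proposition 4.** Put $a=N^{(\beta-1)/2}/4$ and $h=c_0/\sqrt T$ with $0<c_0\le1/8$, so that $h\le a/2$. For $s\in\{-1,1\}^N$, let $\lambda_i=a+hs_i$, and take independent variables $f_t\sim\mathcal N(0,1)$ and $u_{it}\sim\mathcal N(0,1-\lambda_i^2)$. These models have the stated properties. Let $d$ denote the Hamming distance.

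*The signs cannot be recovered.* Suppose that the factors are observed as well. Flipping $s_i$ changes only the conditional law $\mathcal N(\lambda_if_t,1-\lambda_i^2)$ of the $i$-th series, so the Kullback–Leibler divergence between the two models is $O(Th^2)=O(c_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

For uniformly distributed $s$, every estimator $\tilde s$ thus has $\mathbb P(\tilde s_i\ne s_i)\ge1/4$, and so $\mathbb E\,d(\tilde s,s)\ge N/4$. Since $d\le N$, there is an $s$ with
$$\mathbb P_s\big(d(\tilde s,s)\ge N/8\big)\ge1/8 .$$

*Reduction to the signs.* Suppose that a matrix parameter satisfies $\|\Theta(s)-\Theta(\bar s)\|_F^2\ge\nu\,d(s,\bar s)$ for all $s,\bar s$. Given an estimator $\tilde\Theta$, let $\tilde s$ minimize $\|\tilde\Theta-\Theta(\tilde s)\|_F$. The triangle inequality gives $\|\tilde\Theta-\Theta(s)\|_F^2\ge\nu\,d(\tilde s,s)/4$. Hence, for some $s$, we have $N^{-1}\|\tilde\Theta-\Theta(s)\|_F^2\ge\nu/32$ with probability at least $1/8$. It remains to find $\nu$.

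For part (a), let $g$ and $m$ be the difference and the average of the loading vectors for $s$ and $\bar s$. The matrix $\Sigma(s)-\Sigma(\bar s)$ is the off-diagonal part of $gm'+mg'$. Its squared Frobenius norm is at least
$$\|g\|^2\big(2\|m\|^2-4\max_im_i^2\big)\gtrsim nh^2\,d(s,\bar s).$$
So we may take $\nu\asymp n/T$.

For part (b), $a=1/4$. If $s_i\neq\bar s_i$, the $i$-th diagonal entries of the two matrices $\Sigma_u$ differ by $h$. By the Woodbury formula, $(\Sigma^{-1})_{ii}=(1-\lambda_i^2)^{-1}+O(1/N)$, and $1/N=o(h)$ because $T\le N$. So we may take $\nu\asymp1/T$ for both $\Sigma_u$ and $\Sigma^{-1}$. ∎

**Proof of Proposition 5.** Choose $b\in(0,1)$ with $b^2/4>1/\delta$. If $\min_\pm N^{-1}\|\hat\Lambda\pm\Lambda_0\|_F^2$ is below a small enough constant, then $(b\hat\Lambda,\hat\Phi)\in\Psi_\delta$ and $|\hat\Lambda|_1\ge N/4$. Replacing $\hat\Lambda$ by $b\hat\Lambda$ leaves $P$ and $Q$ unchanged. On the event (S.1), it therefore changes $\mathcal L$ by $O(1)$, by (S.3). It lowers the penalty by at least $(1-b)\mu N/4\to\infty$, which contradicts optimality. ∎
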